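# Certainty equivalence control with forcing: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agrawal and Teneketzis showed that, for every $\delta>0$, a fixed forcing schedule keeps the *learning loss* to $O((\log n)^{1+\delta})$, both for multi-armed bandits and for controlled Markov chains. We give a short, self-contained proof of both results for the same schemes. For Markov chains the original proof rests on a translation theorem, a large deviations theorem and a stopping time calculation. We replace all three by one telescoping identity and an elementary exponential bound. The proof gives an explicit leading constant and needs neither aperiodicity nor a unique optimal control law.

*Keywords:* Stochastic adaptive control; forcing; learning loss; multi-armed bandits; Markov chains; Poisson equation.

## 1. Introduction

A controller that always acts on its current estimate of an unknown system may stop collecting the data that would correct that estimate. *Forcing*, which goes back to Robbins [14], prevents this by trying every alternative on a sparse schedule fixed in advance. Its price is measured by the *learning loss*, the expected reward given up relative to a controller that knows the system. Lai and Robbins [6] identified $\log n$ as the optimal order of this loss for bandits. Agrawal and Teneketzis [1, Theorems 2.1 and 3.1] proved that forcing achieves $O((\log n)^{1+\delta})$ for bandits and for finite controlled Markov chains.

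Besides a count of the forced decisions, the Markov chain proof in [1] has three ingredients. First, the translation scheme of [2] is quoted to express the loss through the time spent on each control law. Next, a stopping time calculation converts this time into a number of recurrence cycles. Finally, a large deviations theorem for Markov chains is quoted to bound the probability of selecting a wrong law.

Later analyses of related schemes also import concentration theorems. For bandits with forcing, Vakili, Liu and Zhao [16] and Qi, Guo and Zhu [13] apply a tail bound to each sample mean. For Markovian bandits, Tekin and Liu [15] splice recurrence cycles together and invoke a spectral tail bound and two results on occupation times. Ortner [11] treats control laws as arms and uses inequalities based on mixing times, while Prabuchandran, Bodas and Tulabandhula [12] sketch an argument by renewal-reward theory. The Markov chain Hoeffding inequalities of Glynn and Ormoneit [4] and Moulos [10] have short proofs and could supply the third ingredient of [1]. One would still have to splice the forced cycles, handle their random total length, and prove the other two ingredients.

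Our observation is that these are all the same calculation. The scheme changes its control law only at one state. If the solutions of the Poisson equations of all the laws are made to vanish there, they telescope along the actual controlled trajectory, with no error at a switch and no boundary term over a complete cycle. We then need no splicing, no independence of cycles and no estimate of return times.

The individual tools are classical. Martingales built from the Poisson equation were used in adaptive control by Mandl [8] and for tail bounds in [4], the closest precedent for our method. Normalization at a common recurrent state appears, for example, in Marbach and Tsitsiklis [9]. The exponential estimate is that of Hoeffding [5] and Azuma [3]. Section 2 treats bandits by condensing the count of [1] and comparing two arms directly, as is usual for explore-then-commit rules [7, Chapter 6]. No new idea is needed there. The main simplification is in Section 3, which treats Markov chains.

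## 2. The multi-armed bandit problem

There are $p\ge2$ arms. At stage $m\ge1$ an arm $G_m$ is selected on the basis of the past. Given the past and $G_m=j$, the reward $X_m$ has distribution $F(\cdot\,;j,\theta)$, with finite mean $\mu_j$. Throughout the paper the unknown parameter $\theta$ is arbitrary but fixed, and we drop it from the notation. Constants may depend on the model and on $\delta$.

Let $j^*$ be an arm of largest mean and put $\Delta_j:=\mu_{j^*}-\mu_j$. Call $j$ *inferior* if $\Delta_j>0$. When the best arm is unique, as is implicit in [1], this just means $j\ne j^*$. Let

$$N_n(j):=\#\{1\le m\le n: G_m=j\}.$$

Conditioning each reward on the arm selected shows that the *regret* is

$$R_n:=n\mu_{j^*}-\mathrm E\sum_{m=1}^nX_m=\sum_{j=1}^p\Delta_j\,\mathrm EN_n(j). \tag{2.1}$$

### 2.1. The adaptive allocation scheme

Fix $\delta>0$ and set

$$b_i:=\lfloor\exp(i^{1/(1+\delta)})\rfloor,\qquad a_0:=0,\qquad a_i:=a_{i-1}+p+b_i\quad(i\ge1).$$

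In round $i\ge 1$, the scheme of [1] forces each arm once and then selects an estimated best arm $\hat j_i$ for $b_i$ stages:

$$G_{a_{i-1}+j}=j\quad(1\le j\le p),\qquad G_m=\hat j_i\quad(a_{i-1}+p<m\le a_i). \tag{2.2}$$

Here $\hat j_i$ maximizes the forced sample mean $\frac1i\sum_{k=0}^{i-1}X_{a_k+j}$ over $j$, with ties broken arbitrarily.

If $k\ge1$ and $a_k+j\le n$, then $\exp(k^{1/(1+\delta)})<b_k+1\le n$, so $k<(\log n)^{1+\delta}$. Counting forced and unforced selections separately gives

$$N_n(j)\le1+(\log n)^{1+\delta}+\sum_{i\ge1}b_i\,1\{\hat j_i=j\}.$$

Since $b_i^{1/i}\to1$, the series $\sum_i b_i\rho^i$ converges for every $\rho\in(0,1)$. Hence, for any such $\rho$,

$$\mathrm P(\hat j_i=j)=O(\rho^i)\quad\Longrightarrow\quad\mathrm EN_n(j)\le(\log n)^{1+\delta}+O(1). \tag{2.3}$$

This implication uses only the schedule (2.2), and holds however the $\hat j_i$ are chosen.

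**Theorem 2.1.** *Suppose that every reward distribution has a finite moment generating function in a neighbourhood of zero. Then every inferior arm $j$ satisfies*

$$\mathrm EN_n(j)\le(\log n)^{1+\delta}+O(1),$$

*and therefore $R_n=O((\log n)^{1+\delta})$.*

**Proof.** The forced stages are deterministic, so the differences $W_k:=X_{a_k+j}-X_{a_k+j^*}$, $k\ge0$, are i.i.d. At $s=0$ the function $\mathrm Ee^{sW_0}$ has value $1$ and derivative $-\Delta_j<0$. It therefore takes a value $\rho<1$ at some $s>0$. By Markov's inequality,

$$\mathrm P(\hat j_i=j)\le\mathrm P(W_0+\dots+W_{i-1}\ge0)\le\mathrm Ee^{s(W_0+\dots+W_{i-1})}=\rho^i.$$

Now apply (2.3) and (2.1). $\square$

## 3. Adaptive control of Markov chains

Let $X_0,X_1,\dots$ be a controlled Markov chain with finite state space $\mathcal X$, finite control set $\mathcal U$, transition probabilities $P(x,y;u,\theta)$, one-step reward $r(x,u)$ and any initial distribution. Number the stationary control laws $\mathcal X\to\mathcal U$ as $1,\dots,p$, and write

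$$P_j(x,y):=P(x,y;j(x),\theta),\qquad r_j(x):=r(x,j(x)).$$

Assume that every $P_j$ is irreducible. From Markov chain theory we use only that a finite irreducible chain visits every state infinitely often, almost surely, and has a strictly positive stationary distribution. Denote that of $P_j$ by $\pi_j$, and write $\pi_jf:=\sum_x\pi_j(x)f(x)$.

The mean reward of law $j$ is $\mu_j:=\pi_jr_j$. Define $j^*$, $\Delta_j$ and inferior laws as in Section 2. With $U_t$ the control applied at time $t$, the *loss* is

$$L_n:=n\mu_{j^*}-\mathrm E\sum_{t=0}^{n-1}r(X_t,U_t).$$

### 3.1. The adaptive control scheme

Fix a state $x_0$. Put $\tau_0:=0$ and $\tau_m:=\inf\{t>\tau_{m-1}:X_t=x_0\}$, and call the times $\tau_m\le t<\tau_{m+1}$ *cycle* $m$. The scheme of [1] uses a single law $G_m$ throughout cycle $m$, so every cycle is almost surely finite. The law $G_0$ is arbitrary, and $G_1,G_2,\dots$ follow (2.2). Thus $N_n(j)$ now counts cycles.

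Let $A_{ji}$ be the set of times in the first $i$ forced cycles of law $j$, namely the cycles $a_k+j$ with $0\le k<i$. The estimate $\hat j_i$ maximizes

$$\bar r_{ji}:=\frac1{|A_{ji}|}\sum_{t\in A_{ji}}r_j(X_t)$$

over $j$. Let $g_t$ be the law in use at time $t$, and put $T_n(j):=\#\{0\le t<n:g_t=j\}$. Let $\mathcal F_t$ be the history up to and including $X_t$ and $g_t$. The index of the current cycle is known at time $t$, so $\{t\in A_{ji}\}\in\mathcal F_t$.

We now derive the identity on which the proof rests. Given any functions $f_1,\dots,f_p$ on $\mathcal X$, there are functions $h_1,\dots,h_p$ with

$$h_j-P_jh_j=f_j-\pi_jf_j,\qquad h_j(x_0)=0. \tag{3.1}$$

Indeed, if $P_jh=h$, the chain cannot leave the set where $h$ is largest, so $h$ is constant. The range of $I-P_j$ therefore has codimension one. It lies in the hyperplane $\{v:\pi_jv=0\}$ and hence equals it. This gives a solution, and subtracting a constant makes it vanish at $x_0$.

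Put $H_t:=h_{g_t}(X_t)$. The key point is that

$$H_{t+1}=h_{g_t}(X_{t+1}),$$

*because either the law does not change, or $X_{t+1}=x_0$ and both sides are zero.* Hence $\mathrm E[H_{t+1}\mid\mathcal F_t]=(P_{g_t}h_{g_t})(X_t)$. With $D_t:=H_{t+1}-\mathrm E[H_{t+1}\mid\mathcal F_t]$, equation (3.1) at $X_t$ becomes

$$f_{g_t}(X_t)-\pi_{g_t}f_{g_t}=H_t-H_{t+1}+D_t. \tag{3.2}$$

Here $\mathrm E[D_t\mid\mathcal F_t]=0$. As there are finitely many states and laws, $|H_t|$ and $|D_t|$ are bounded by a constant $C>0$. Summing (3.2) over $t<n$ and taking expectations gives

$$\mathrm E\sum_{t=0}^{n-1}f_{g_t}(X_t)=\sum_{k=1}^p(\pi_kf_k)\,\mathrm ET_n(k)+O(1). \tag{3.3}$$

**Theorem 3.1.** *Every inferior law $j$ satisfies*

$$\mathrm ET_n(j)\le\frac{(\log n)^{1+\delta}}{\pi_j(x_0)}+O(1), \tag{3.4}$$

*and therefore*

$$L_n\le\Big(\sum_{j=1}^p\frac{\Delta_j}{\pi_j(x_0)}\Big)(\log n)^{1+\delta}+O(1). \tag{3.5}$$

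**Proof.** First take $(f_1,\dots,f_p)=(r_1,\dots,r_p)$. Fix a law $k$ and $i\ge1$, and write $A=A_{ki}$, so that $i\le|A|<\infty$. Since $H$ vanishes at both ends of each forced cycle, summing (3.2) over $A$ gives

$$\sum_{t\in A}D_t=|A|\,(\bar r_{ki}-\mu_k). \tag{3.6}$$

Let $\varepsilon:=\Delta_j/2$, $s:=\pm\varepsilon/C^2$ and $\alpha:=\varepsilon^2/(2C^2)$. Bounding $e^{sx}$ by its chord on $[-C,C]$ yields

$$\mathrm E[e^{sD_t}\mid\mathcal F_t]\le\cosh(sC)\le e^{s^2C^2/2}=e^\alpha.$$

Since $\{t\in A\}\in\mathcal F_t$, successive conditioning shows that $\exp\sum_{t\in A,\,t<n}(sD_t-\alpha)$ has mean at most $1$. Let $n\to\infty$. By Fatou's lemma and (3.6),

$$\mathrm E\exp\Big(|A|\big[s(\bar r_{ki}-\mu_k)-\alpha\big]\Big)\le1.$$

When $\pm(\bar r_{ki}-\mu_k)\ge\varepsilon$, with the sign of $s$, the exponent is at least $\alpha|A|\ge\alpha i$. So for either sign,

$$\mathrm P\big(\pm(\bar r_{ki}-\mu_k)\ge\varepsilon\big)\le e^{-\alpha i}.$$

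If $\hat j_i=j$, then $\bar r_{ji}\ge\mu_j+\varepsilon$ or $\bar r_{j^*i}\le\mu_{j^*}-\varepsilon$. Thus $\mathrm P(\hat j_i=j)\le2e^{-\alpha i}$, and (2.3) gives

$$\mathrm EN_n(j)\le(\log n)^{1+\delta}+O(1).$$

Next apply (3.3) with $f_j$ the indicator of $x_0$ and $f_k=0$ for $k\ne j$. The sum on the left counts the times $t<n$ with $X_t=x_0$ and $g_t=j$. Each such $t\ge1$ equals $\tau_m$ for some $1\le m\le t$ with $G_m=j$, so the sum is at most $1+N_n(j)$. Hence

$$\pi_j(x_0)\,\mathrm ET_n(j)\le\mathrm EN_n(j)+O(1),$$

which proves (3.4).

Finally, (3.3) with $f_k=r_k$ for all $k$ reads $L_n=\sum_k\Delta_k\,\mathrm ET_n(k)+O(1)$, and (3.5) follows. $\square$

## 4. Conclusions

Theorems 2.1 and 3.1 contain the two theorems of [1], with the schedule and the estimators unchanged. The hypotheses are slightly weaker: exponential moments are needed only near zero (as in [16]), the chains may be periodic, and several arms or laws may be optimal.

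The saving comes from using (3.2) three times. Summed over the forced cycles, it gives the estimation error exactly. Summed up to time $n$ for the indicator of $x_0$, it converts cycles into time. Summed up to time $n$ for the reward, it converts time into loss. The identity does not involve the forcing schedule, so it applies to any adaptive scheme that switches between stationary laws only at a fixed state.
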